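# Local energy statistics in a transverse field: Poisson levels in the quantum random energy model and in non-degenerate spin glasses of high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local REM conjecture of Bauke and Mertens concerns classical Hamiltonians, whose levels are linear functions of the disorder. We prove its analogue for Gaussian mean field spin glasses in a transverse field of fixed strength $\Gamma$, at every energy density $u$ with $\Gamma<|u|<\sqrt{2\ln 2}$. We require interactions of order at least $p$ and a covariance matrix bounded below by $e^{-2\kappa N}$, with $p$ large and $\kappa>0$ small in terms of $u$ and $\Gamma$. In units of the local spacing of the sample, the levels near a prescribed energy converge to a Poisson process. Their eigenfunctions are localized in small Hamming balls with nearly orthogonal centres. The result covers the quantum random energy model, where the unit can be taken deterministic, and mixed $p$-spin models with slowly decaying coefficients. It covers the pure $p$-spin model only after an exponentially small perturbation.

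## 1. Introduction.

Bauke and Mertens [BaMe] proposed that the spectrum of a disordered spin system, viewed on the scale of its level spacing, looks like that of the random energy model (REM). The levels near a given energy should form a Poisson process, and the configurations that produce them should be mutually orthogonal. For number partitioning this was proved in [BCP, BCMN]. Bovier and Kurkova [BK1] proved it for short range and $p$-spin models. For Gaussian couplings and $p\ge2$ they allowed energies of order $N^{\beta}$ with any $\beta<1$. The limits of validity at larger energies are studied in [BCMN, BK2].

These proofs start from the joint law of finitely many levels, which is explicit for a classical Hamiltonian. Consider instead the operator on $\ell^2(\{-1,1\}^N)$
$$
H=U+\Gamma A,\qquad A=\sum_{i=1}^N\sigma_i^x, \tag{1.1}
$$
where $U$ is multiplication by a classical spin glass energy of variance $N$, and $\sigma^x_i$ flips the $i$th spin. Both terms have norm of order $N$, while the level spacing is exponentially small. There is no formula for the levels. The answer also carries more information than in the classical case, since Poisson statistics, as opposed to level repulsion, is the standard signature of many-body localization.

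Laumann, Pal and Scardicchio [LPS] predicted a localized phase with Poisson statistics for the quantum REM, in which the values of $U$ are independent. For small fields they place its edge at energy density $|u|\approx\Gamma$. A corresponding phase of the quantum $p$-spin model was proposed in [BLPS].

Rigorous results are few.

- Manai and Warzel [MW] determined the extreme eigenvalues of the quantum REM and the shape of its eigenfunctions near the ground state.
- Yin, Nandkishore and Lucas [YNL] proved localization of eigenstates for weakly perturbed Hamiltonians built from error-correcting codes.
- Imbrie's theorem [I] on spin chains takes a property of the level statistics as a hypothesis.
- De Roeck and Hannani [DH] proved localization and Poisson statistics for the quantum sun model, in which the non-commuting term acting on the $i$th spin is exponentially small in $i$.

We prove both parts of the local REM property for (1.1), with $\Gamma$ independent of $N$, at every energy density $u$ with
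$$
\Gamma<|u|<\sqrt{2\ln2}. \tag{1.2}
$$
The field need not be small. The precise statement is Theorem 3.1. It has two hypotheses: the correlations of $U$ decay at least like a high power $p$ of the overlap, and its covariance matrix is at least $e^{-2\kappa N}$ for a small $\kappa$. Here $p$ and $\kappa$ depend on $u$, on $\Gamma$, and on the accuracy $\epsilon$ with which localization and orthogonality are asserted. The quantum REM satisfies both hypotheses for all $p$ and $\kappa$, so for it the prediction of [LPS] follows in the whole region (1.2). To our knowledge, Poisson statistics at positive entropy has not been proved before for a spin glass in a fixed transverse field.

The result has three limitations. We say nothing about $|u|\le\Gamma$. Except in the quantum REM, the unit of energy is the local spacing of the sample. Finally, the second hypothesis excludes the unperturbed pure $p$-spin model, for which we cannot rule out near-degeneracies inside a single well.

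Section 2 contains two abstract theorems that replace the explicit joint laws used in [BK1]. The first gives Poisson statistics for weakly coupled random blocks, even when the coupling moves each level by far more than the spacing. The second shows that a large family of convex functions of a Gaussian field leaves no exponentially small interval empty, which lets us work at a prescribed energy. Section 3 applies both to (1.1) and treats the examples.

## 2. Abstract theorems.

All objects depend on $N$, and "w.h.p." means with probability tending to one as $N\to\infty$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Let $\|T\|_*$ be the largest $\ell^1$ norm of a row or column of $T$. This norm is submultiplicative and dominates $\|T\|$.

### 2.1. Weakly coupled blocks.

Let a finite set be partitioned into $n$ blocks $C$. Let $B=\bigoplus B_C$, $M=\bigoplus M_C>0$ and $T$ be deterministic real symmetric matrices indexed by this set. Let $\zeta$ be diagonal with independent standard Gaussian entries, and put
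$$
K=M^{-1/2}(B+\zeta+T)M^{-1/2}. \tag{2.1}
$$

Write $\zeta_C=\zeta_C^\perp+\bar\zeta_C I$, where $\bar\zeta_C$ is the mean of the entries in $C$. It is independent of $\zeta^\perp_C$ and has the centred Gaussian density $\varphi_C$ of variance $1/|C|$.

For symmetric $B'$, the number of eigenvalues of $M_C^{-1/2}(B'+\zeta_C)M_C^{-1/2}$ below $x$ equals the number of negative eigenvalues of $B'+\zeta_C-xM_C$. Averaging over $\bar\zeta_C$ and differentiating in $x$ gives their mean density,
$$
\rho_C(x;B')=\mathbb E\operatorname{Tr}\big[M_C\,\varphi_C(B'-xM_C+\zeta_C^\perp)\big]. \tag{2.2}
$$
Set $\rho_C=\rho_C(0;B_C)$, $\rho=\sum_C\rho_C$ and $\delta=1/\rho$.

**Assumptions A.** *There are a constant $M_*$ and a sequence $m\to\infty$ such that*

*(i) $1\le M\le M_*$, every block has at most $m$ points, and $m^{10}\le n\le e^m$;*

*(ii) $\rho\ge n/m$;*

*(iii) $\|T\|_*\le m^{-20}$.*

In particular $n\delta\le m$ and $\delta\le m^{-9}$.

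**Theorem 2.1.** *Under Assumptions A, the eigenvalues $x_j$ of $K$ have the following properties.*

*(i) The process $\Pi=\sum_j\delta_{x_j/\delta}$ converges in law to the Poisson process of unit intensity on $\mathbb R$.*

*(ii) If $k\to\infty$ and $k\le m$, then $\Pi([-k,k])/(2k)\to1$ in probability.*

*(iii) Fix $b>0$. W.h.p. every eigenvalue in $[-b\delta,b\delta]$ is at distance at least $\delta/m$ from all others. Its unit eigenvector has squared norm at least $1-m^{-4}$ on one block, which we call its host.*

*(iv) For any blocks $C,C'$, equal or not, the probability that they host two different eigenvalues in $[-b\delta,b\delta]$ is $O(m^2\delta^2)$.*

**Remark.** The norm of $T$ may exceed $\delta$ by an arbitrary power of $m$. We therefore cannot cut the system into independent pieces, as Minami does on $\mathbb Z^d$ [Mi]. We remove one block at a time and derive a differential equation for the Laplace functional, in the spirit of the Stein–Chen method [C]. The input is a fractional moment bound of Aizenman–Molchanov type [AM].

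**Proof.** *Step 1: a priori bounds.* We use the following form of the Wegner and Minami estimates [Mi, GV]. For $j=1,2$ and a complex symmetric $j\times j$ matrix $D$ with $\operatorname{Im}D<0$,
$$
\int_{\mathbb R^j}\det\operatorname{Im}(D+\operatorname{diag}v)^{-1}\,dv\le\pi^j .
$$
By the Schur complement formula this applies to the principal minors of order one and two of $\operatorname{Im}(B+\zeta+T-zM)^{-1}$, for $\operatorname{Im}z>0$.

Let $J$ be the restriction of $\operatorname{Im}(K-z)^{-1}$ to one or two blocks. Conjugation by $M^{1/2}$ increases the eigenvalues of a positive matrix by a factor of at most $M_*$. Hence, conditionally on $\zeta$ outside these blocks,
$$
\mathbb E\operatorname{Tr}J=O(m),\qquad \mathbb E\big[(\operatorname{Tr}J)^2-\operatorname{Tr}J^2\big]=O(m^2). \tag{2.3}
$$
The case $j=1$ also gives, for real symmetric $D$,
$$
\mathbb P\big(\|(D+\zeta_C)^{-1}\|>t\big)\le m/t. \tag{2.4}
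$$
Finally, $\varphi_C$ is bounded by $\sqrt m$ and is $m$-Lipschitz. It is therefore $m$-Lipschitz on symmetric matrices for $\|\cdot\|_2$, and (2.2) gives
$$
|\rho_C(x;B')-\rho_C|=O(m^2)\big(\|B'-B_C\|+\min(1,|x|)\big). \tag{2.5}
$$

*Step 2: fractional moments.* For a union $S$ of blocks, let $G_S$ be the inverse of the restriction of $B+\zeta+T$ to $S$. Put $\gamma=1-1/m$ and
$$
\chi_S=\max_x\sum_y\mathbb E|G_S(x,y)|^\gamma .
$$
There are at most $e^{2m}$ points, so Hölder's inequality gives $\sum_y|T_{xy}|^\gamma\le e^2m^{-20\gamma}\le m^{-19}$.

Let $C\subset S$. The rows of $G_S$ indexed by $C$ form the matrix
$$
(G_S)_{CC}\,\big(I,\ -T_{C,S\setminus C}\,G_{S\setminus C}\big).
$$
The second factor does not depend on $\zeta_C$. The first has the form in (2.4), so the $\gamma$th power of its norm has conditional mean at most $m^\gamma/(1-\gamma)\le m^2$. Therefore
$$
\chi_S\le m^3\big(1+m^{-19}\max_C\chi_{S\setminus C}\big),
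$$
and $\chi_S\le2m^3$ by induction on $S$.

It follows that $\mathbb E\|G_{C^c}T_{C^c,C}\|^\gamma\le2m^{-15}$. The event
$$
\mathcal G_C=\{\|G_{C^c}T_{C^c,C}\|\le m^{-5}\}
$$
is thus independent of $\zeta_C$ and has probability at least $1-2m^{-10}$.

*Step 3: the Laplace functional.* Let $f(x)=\sum_i c_i\operatorname{Im}(x-z_i)^{-1}$ be a fixed finite sum with $c_i>0$ and $\operatorname{Im}z_i>0$. Then $f(x)$ is comparable to $(1+x^2)^{-1}$. Let $P_C$ be the projection on $C$, and set $X_C=\operatorname{Tr}P_Cf(K/\delta)$, so that $\Pi(f)=\sum_CX_C$. Write $\mathbb E_C$ for the average over $\zeta_C$. By (2.3), $\mathbb E_CX_C=O(m\delta)$, whence
$$
\sum_C\mathbb E[X_C;\mathcal G_C^c]=O(m^{-8}). \tag{2.6}
$$

Let $K^C$ be the restriction of $K$ to $C^c$, and let $\Pi^C$ be its eigenvalue process on the scale $\delta$. Put $W=K_{C^c,C}$ and $\Phi(z)=W^{\mathsf T}(K^C-z)^{-1}W$. The $C$-block of $(K-z)^{-1}$ is $g(z)=(K_{CC}-z-\Phi(z))^{-1}$, and
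$$
\operatorname{Tr}(K-z)^{-1}=\operatorname{Tr}(K^C-z)^{-1}+\operatorname{Tr}\big[g(z)(1+\Phi'(z))\big].
$$

Work on $\mathcal G_C$ and take $z=\delta z_i$. Since $|x|=O(|x-z|)$ for real $x$,
$$
\|(K^C-z)^{-1}W\|=O\big(\|(K^C)^{-1}W\|\big)=O(m^{-5}). \tag{2.7}
$$
Hence $\|\Phi'(z)\|=O(m^{-10})$ and $\|\Phi(z)-\Phi(0)\|=O(\delta m^{-10})$.

Set $k_C=K_{CC}-\Phi(0)$, $g_0=(k_C-z)^{-1}$ and $Y_C=\operatorname{Tr}f(k_C/\delta)$. We have $\delta^2\|g_0\|_2^2=O(Y_C)$ and $Y_C=O(m)$. The identity $g-g_0=g_0(\Phi(z)-\Phi(0))g$ now gives
$$
X_C=Y_C\big(1+O(m^{-10})\big),\qquad \Pi(f)=\Pi^C(f)+Y_C+O(m^{-9}). \tag{2.8}
$$

Moreover $k_C=M_C^{-1/2}(B'+\zeta_C)M_C^{-1/2}$, where $B'$ does not depend on $\zeta_C$ and $\|B'-B_C\|\le2m^{-20}$. Let $f_j$ be the values of $f$ at the eigenvalues of $k_C/\delta$. For $0\le t\le1$,
$$
\Big|Y_Ce^{-tY_C}-\sum_jf_je^{-tf_j}\Big|\le\sum_{i\ne j}f_if_j .
$$
By (2.3) for the single block $k_C$, the right side has $\mathbb E_C$-mean $O(m^2\delta^2)$. Using (2.5) and $\min(1,|x|)\le|x|^{1/2}$, we obtain
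$$
\mathbb E_C\big[Y_Ce^{-tY_C}\big]=\delta\rho_C\int fe^{-tf}dx+O\big(\delta m^2(m^{-20}+\delta^{1/2})\big). \tag{2.9}
$$
These errors sum over $C$ to $O(m^{-3/2})$.

Let $L(t)=\mathbb Ee^{-t\Pi(f)}$. By (2.8) and $\mathbb E_CY_C=O(m\delta)$, we have $\mathbb E[e^{-t\Pi^C(f)};\mathcal G_C]=L(t)+o(1)$, uniformly in $C$. Combine (2.6), (2.8), (2.9) and $\sum_C\delta\rho_C=1$. Uniformly in $t\in[0,1]$,
$$
-L'(t)=\sum_C\mathbb E\big[X_Ce^{-t\Pi(f)}\big]=L(t)\int fe^{-tf}dx+o(1).
$$
Thus $L(1)\to\exp(-\int(1-e^{-f})dx)$ and $\mathbb E\Pi(f)\to\int f\,dx$.

By the second limit and uniqueness of the Herglotz representation, $(1+x^2)^{-1}\mathbb E\Pi(dx)$ converges weakly to $(1+x^2)^{-1}dx$. So $\Pi$ is tight, and $\Pi(f)$ passes to subsequential limits. By the first limit, the Poisson integral of any such limit has the same finite-dimensional laws as that of the Poisson process. A measure is determined by its Poisson integral, and (i) follows.

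For (ii), replace $B$ by $B-x_0M$ with $|x_0|\le m\delta$. By (2.5), $\rho$ changes by $O(m^4)=o(\rho)$. Hence (i) and the convergence of means hold around $x_0$, uniformly in $x_0$. For any interval $I\subset[-k,k]$ of fixed length $b$, this gives $\mathbb E|\Pi(I)-b|\le\sqrt b+o(1)$. Sum over a partition of $[-k,k]$ and let $b\to\infty$.

*Step 4: eigenvectors.* The separation claimed in (iii) follows from (i). Put $Q=\delta(K-i\delta)^{-1}$ and $Q'=Q-\sum_CP_CQP_C$. For $f=(1+x^2)^{-1}$ we have $\|QP_C\|_2^2=X_C$. On $\mathcal G_C$, (2.7) gives $\|(1-P_C)QP_C\|_2^2=O(m^{-10})X_C$. Together with (2.6), this yields $\mathbb E\|Q'\|_2^2=O(m^{-8})$.

Let $P$ project on any union of blocks, so that $\|[Q,P]\|\le\|Q'\|_2$. Let $v$ be a unit eigenvector as in (iii), with $Qv=qv$. Then $(Q-q)Pv=[Q,P]v$. The matrix $Q$ is normal, and its other eigenvalues are at distance at least $\mathrm{const}/m$ from $q$. The component of $Pv$ orthogonal to $v$ therefore has squared norm
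$$
\|Pv\|^2(1-\|Pv\|^2)=O(m^2\|Q'\|_2^2).
$$
W.h.p. this is at most $m^{-5}$ for all $P$ and $v$. If we add blocks one at a time, $\|Pv\|^2$ must jump in one step from at most $2m^{-5}$ to at least $1-2m^{-5}$. This proves (iii).

On the event in (iv), the restriction of $\operatorname{Im}(K-i\delta)^{-1}$ to $C\cup C'$ has two eigenvalues of size at least $\mathrm{const}/\delta$. Apply Markov's inequality to the second bound in (2.3). ◇

### 2.2. Filling a prescribed interval.

Let $V$ be a centred Gaussian field on $\{-1,1\}^N$ with variances at most $2N$. Write $v(\mu)=\operatorname{Var}\langle\mu,V\rangle$.

**Theorem 2.2.** *For each $c_0>0$ there is $L_0$ with the following property. Fix $\alpha\in(0,1)$. Let $\Lambda_1,\dots,\Lambda_\ell$, with $\ell\ge e^{L_0\alpha N}$, be convex functions of the field that are $1$-Lipschitz for the supremum norm. Assume that*

*(i) $\mathbb E\Lambda_j(V)\in[-3\alpha N,-2\alpha N]$ for all $j$;*

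*(ii) at each field $w$ with $\|w\|_\infty\le3N$, the $\Lambda_j$ have subgradients $\mu_j$ that are probability vectors and satisfy $v(\mu_i-\mu_j)\ge c_0N$ for $i\ne j$.*

*Then w.h.p. at least $\frac12\ell e^{-L_0\alpha N}$ of the values $\Lambda_j(V)$ lie in $(-e^{-\alpha^2N/16},0)$.*

**Remark.** Under a stationary rotation of $V$, an empty interval with many values just below it is entered quickly. But the distance from a fixed point to the set of values is a Lipschitz function, and such a function rarely changes quickly. The rotation is the device of Maurey and Pisier. For it, for Gaussian concentration and for Sudakov's inequality, see [LT].

**Proof.** Put $D=\alpha N$. Retain each index independently with probability $\pi$. Let $q(\pi,y,x)$ be the probability that no retained value lies in $(y-x,y)$. We claim that, for some $L=L(c_0)\ge1$ and all $0<x\le4D$,
$$
q(\pi,y,x)\le e^{-N}+2q\big(\pi e^{-L(1+x)},y,16x\big)+e^{-3(1+x)}q\big(\pi,y-\tfrac x4,\tfrac x2\big). \tag{2.10}
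$$

Let $V'$ be an independent copy of $V$, and put $V_s=V\cos s+V'\sin s$. Set $t=30\sqrt{1+x}$ and $\theta=x/(t\sqrt N)\le1$. By Sudakov's inequality, the maximum of $k$ of the variables $\langle\mu_j,V'\rangle$ has mean at least $\mathrm{const}\sqrt{c_0N\ln k}$. Its fluctuations are $O(\sqrt N)$. We can therefore choose $k$, with $2k\le e^{L(1+x)}$, so that this maximum exceeds $40t\sqrt N$ with probability at least $1/2$.

The event $\|V\|_\infty>3N$ accounts for the first term of (2.10). If fewer than $k$ retained values lie in $(y-16x,y)$, a further thinning by $e^{-L(1+x)}$ removes them all with probability at least $1/2$. This accounts for the second term.

There remains the event $\mathcal E$ that $\|V\|_\infty\le3N$, that $(y-x,y)$ contains no retained value, and that $(y-16x,y-x]$ contains at least $k$. Condition on $V$ and on the retained set. On $\mathcal E$, with probability at least $1/2$, convexity gives one of these $k$ indices with
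$$
\Lambda_j(V_\theta)\ge\Lambda_j(V)+40t\sqrt N\sin\theta-\tfrac32\theta^2N\ge y-16x+20x-x>y .
$$

Let $F$ be the distance from $y-x/2$ to the retained values, truncated at $x$. In the situation just described, $F(V_s)$ starts at $x/2$ or more and reaches $0$ before time $\theta$. Hence
$$
\int_0^\theta\Big(\Big|\frac{d}{ds}F(V_s)\Big|-\frac{x}{8\theta}\Big)_+\mathbf 1\{F(V_s)>x/4\}\,ds\ge\frac x8 .
$$
For each $s$, the fields $V_s$ and $dV_s/ds$ are independent copies of $V$. Given $V_s$ and the retained set, $dF(V_s)/ds$ is thus centred Gaussian with variance at most $2N$. The integral therefore has mean at most
$$
\theta\sqrt{2N}\,e^{-t^2/256}\,q(\pi,y-x/4,x/2).
$$
Markov's inequality gives $\mathbb P(\mathcal E)\le(16\sqrt2/t)\,e^{-t^2/256}q(\pi,y-x/4,x/2)$, and (2.10) follows.

To solve (2.10), put $\beta=\alpha/512$, so that $128\beta D=D^2/4N$. Introduce the weight
$$
\omega(\pi,y,x)=x\,(\pi\ell)^{\beta/L}e^{\beta(x+128y)} .
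$$
Let $S<\infty$ be the supremum of $\omega q$ over $\pi\ell\le e^{128LD}$, $y\le0$ and $0<x\le64D$. In this region $\omega\le\omega_0e^{D^2/4N}$, where $\omega_0=64De^{64\beta D}$. There are three cases.

- If $x\le4D$, the ratios of $\omega(\pi,y,x)$ to the weights of the last two terms of (2.10) are at most $1/8$ and $2e^x$. So $\omega q\le\omega_0+S/2$.
- If $x>4D$ and $y\le-D$, then $\omega\le\omega_0$.
- If $x>4D$ and $y>-D$, the interval contains $(-4D,-D)$. By (i) and concentration, each value misses this set with probability at most $2e^{-D^2/4N}$. Hence $q\le4e^{-D^2/4N}+e^{-\pi\ell/2}$, and $\omega q\le5\omega_0$.

Thus $S\le5\omega_0$. Take $L_0=128L$, $\pi\ell=e^{L_0D}$, $y=0$ and $x=e^{-\alpha^2N/16}$. Then $q\le320De^{-\alpha^2N/16}\to0$. If the interval contains fewer than $1/(2\pi)$ values, none is retained with probability at least $1/2$. That event therefore has probability at most $2q$. ◇

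## 3. Spin glasses in a transverse field.

### 3.1. The general result.

Let $d$ be the Hamming distance and $R(\sigma,\tau)=1-2d(\sigma,\tau)/N$ the overlap. Let $U$ be a centred Gaussian field on $\{-1,1\}^N$.

**Assumptions B$(p,\kappa)$.**

*(i) Uniformly in $\sigma$ and $\tau$,*
$$
\mathbb EU(\sigma)^2=N+o(N),\qquad |\mathbb EU(\sigma)U(\tau)|\le N|R(\sigma,\tau)|^p+o(N).
$$

*(ii) For large $N$, the smallest eigenvalue of the covariance matrix of $U$ is at least $e^{-2\kappa N}$.*

Let $\lambda_j$ and $\psi_j$ be the eigenvalues and unit eigenfunctions of (1.1). Fix energies $E=E_N$ with $E/N\to u$, and integers $k_N\to\infty$ with $\ln k_N=o(N)$. The local spacing of the sample is
$$
\delta_N=2d_N/k_N,
$$
where $d_N$ is the $k_N$th smallest of the numbers $|\lambda_j-E|$. Put $s(u)=\ln2-u^2/2$.

**Theorem 3.1.** *Let $0\le\Gamma<|u|<\sqrt{2\ln2}$ and $\epsilon\in(0,1)$. There are $p<\infty$ and $\kappa>0$, depending only on $u,\Gamma,\epsilon$, such that Assumptions B$(p,\kappa)$ imply the following.*

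*(i) The process $\sum_j\delta_{(\lambda_j-E)/\delta_N}$ converges in law to the Poisson process of unit intensity on $\mathbb R$. Moreover, $|N^{-1}\ln\delta_N+s(u)|\le\epsilon$ w.h.p.*

*(ii) Fix $b>0$. W.h.p. every level with $|\lambda_j-E|\le b\delta_N$ can be assigned a configuration $\sigma^j$ so that*
$$
\sum_{\sigma:\,d(\sigma,\sigma^j)>\epsilon N}|\psi_j(\sigma)|^2\le e^{-\kappa N},\qquad |R(\sigma^i,\sigma^j)|\le\epsilon\quad(i\ne j).
$$

**Remark.** Ratios of spacings do not involve $\delta_N$. For instance, consider the two gaps between the first three levels above $E$. The ratio of the smaller to the larger has limiting density $2/(1+r)^2$ on $[0,1]$.

**Proof.** Conjugation by $\prod_i\sigma_i$ reverses the sign of $A$, and $-U$ has the law of $U$. We may therefore take $u>0$. Write $s=s(u)$, and set
$$
a=\frac{u-\Gamma}2,\qquad k_0=\Big\lceil\frac8{a^2}\Big\rceil,\qquad c_0=\frac{a^2}{8k_0}.
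$$
Let $L_0$ be given by Theorem 2.2. Choose
$$
r_1,\quad\alpha,\quad r_2,\quad\kappa,\quad r_3,\quad1/p \tag{3.1}
$$
in this order, each sufficiently small in terms of $u,\Gamma,\epsilon$ and its predecessors. Put $\eta=e^{-\kappa N}$ and $m=e^{(L_0+6)\alpha N}$. We write $h$ for the binary entropy, so that a ball of radius $rN\le N/2$ has at most $e^{h(r)N}$ points.

By B(ii) we can represent the field as
$$
U=\tilde U+\eta\zeta,\qquad\tilde U=U^0+\alpha V .
$$
Here $U^0,V,\zeta$ are independent, and $\zeta$ has independent standard Gaussian entries. Both $V$ and $U^0/\sqrt{1-\alpha^2}$ are copies of $\tilde U$, which satisfies B(i). W.h.p.
$$
\|V\|_\infty\le3N,\qquad\|\eta\zeta\|_\infty\le1. \tag{3.2}
$$

*Step 1: the wells.* Let $\mathcal L=\{U^0\ge aN\}$, and join two of its points if their distance is at most $r_1N$. We call the resulting components *wells*. Similar clusters are used in [MW] for the REM and in [GJK] for $p$-spin models.

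**Proposition 3.2.** *Fix $t_*\in(u,\sqrt{2\ln2})$, depending only on $u$. There is $c_1=c_1(u)>0$ such that each of the following holds w.h.p.*

*(a) Every well is covered by $k_0$ balls of radius $r_3N$. In particular it has at most $e^{\kappa N}$ points and diameter at most $2k_0r_1N$.*

*(b) For fixed $t\in(0,t_*)$, the set $\{\tilde U\ge tN\}$ has $e^{(s(t)+o(1))N}$ points. It contains at most $e^{(2s(t)-c_1\epsilon^2/2)N}$ pairs with $|R|>\epsilon$.*

*(c) Every probability vector $\mu$ that is supported on $k_0$ balls of radius $2r_2N$ and has $\langle\mu,U^0\rangle\ge aN$ satisfies $v(\mu)\ge c_0N$.*

*Proof.* (a) Suppose a well has no such cover. By connectedness we can choose $k_0$ of its points successively, at mutual distances above $r_3N$, each within $2r_1N$ of an earlier one. Their overlaps satisfy $|R|\le1-2r_3$, so the sum of $U^0$ over them has variance at most $2k_0N$. The expected number of such tuples in $\mathcal L$ is at most
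$$
k_0!\,\exp\big(N[\ln2+k_0h(2r_1)-k_0a^2/4]\big)\to0 .
$$

(b) Let $I(R)=\ln2-h((1-R)/2)\ge R^2/2$. The expected number of pairs in the set with overlap $R$ is at most
$$
\exp\Big(N\Big[2s(t)-I(R)+\frac{t^2|R|^p}{1+|R|^p}\Big]+o(N)\Big).
$$
Choose $R_0<1$ with $I(R_0)>t_*^2/2$. Treating $|R|\ge R_0$ and $|R|<R_0$ separately, we see that for large $p$ the bracket is at most $2s(t)-c_1R^2$. Markov's inequality gives the bound on pairs and the upper bound on the size.

Let $Z$ be the size of the set. We have just shown that $\mathbb EZ^2\le e^{o(N)}(\mathbb EZ)^2$. By the Paley–Zygmund inequality, the $\lceil\mathbb EZ/2\rceil$th largest value of $\tilde U$ is at least $tN$ with probability $e^{-o(N)}$. By Gaussian concentration it is then at least $tN-o(N)$ w.h.p. Applying this with slightly larger $t$ gives the lower bound.

(c) We use Maurey's sampling argument, with $k=\lceil2/c_0\rceil$. For small $r_2$, at most $e^{k_0N}$ tuples of $k$ points lie in some union of $k_0$ balls of radius $2r_2N$. W.h.p. the empirical measure $\nu$ of every such tuple satisfies $\langle\nu,U^0\rangle\le(4k_0Nv(\nu))^{1/2}$. Sample the tuple independently from $\mu$ and average. This gives
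$$
a^2N^2\le4k_0N\big(v(\mu)+2N/k\big),
$$
so $v(\mu)\ge c_0N$. ◇

From now on we assume (3.2), (a), (c), and (b) for the finitely many thresholds used below. Let $C^+$ be the $r_2N$-neighbourhood of a well $C$. Let $\lambda_C$ be the top eigenvalue of the restriction $H_{C^+}$.

On a ball of radius $rN$, the operator $A$ has norm at most $2\sqrt r\,N$, because its block between the spheres of radii $j$ and $j+1$ has norm at most $\sqrt{N(j+1)}$. Each connected component of $C^+$ has diameter at most $5k_0r_2N$. Consequently
$$
\max_{C^+}U\le\lambda_C\le\max_{C^+}U+\alpha^2N/10. \tag{3.3}
$$
The same holds for any potential in place of $U$.

The *centre* of $C$ is the point where $\tilde U$ is largest on $C$. Call $C$ *deep* if this maximum is at least $(u-\alpha)N$, and *shallow* otherwise. Let $\mathcal D$ and $\mathcal S$ be the unions of the deep and of the shallow wells. By (b), the number $n$ of deep wells satisfies
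$$
n\le e^{(s+2\alpha)N}. \tag{3.4}
$$
Outside $\mathcal L$ we have $U\le(a+4\alpha)N$. By (3.3), every shallow well therefore has $\lambda_C\le E-\alpha N/2$.

*Step 2: reduction to the deep wells.* Let $x$ be complex with $|x|\le1$. Outside $\mathcal L$ we have $|E+x-U|\ge(\Gamma+a/2)N$, while $\|\Gamma A\|_*=\Gamma N$. Hence, with all operators restricted to $\mathcal L^c$,
$$
(E+x-H_{\mathcal L^c})^{-1}=\sum_{j\ge0}\big[(E+x-U)^{-1}\Gamma A\big]^j(E+x-U)^{-1}. \tag{3.5}
$$
The $j$th term has range at most $j$ and $\|\cdot\|_*$-norm $O(\vartheta^j/N)$, where $\vartheta=\vartheta(u,\Gamma)\in(0,1)$. This is where $u>\Gamma$ is essential.

The Schur complement of $H-E-x$ on $\mathcal L$ is
$$
F(x)=H_{\mathcal L}-E-x+\Gamma^2A_{\mathcal L,\mathcal L^c}(E+x-H_{\mathcal L^c})^{-1}A_{\mathcal L^c,\mathcal L}.
$$
Its first two derivatives are $O(1)$ in norm. Let $F_C$ be its diagonal block for the well $C$. Then $M_C=-F_C'(0)$ satisfies $1\le M_C\le M_*$, with $M_*=M_*(u,\Gamma)$.

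Different wells are more than $r_1N$ apart, so (3.5) gives
$$
\Big\|F(x)-\bigoplus_CF_C(x)\Big\|_*=O(N\vartheta^{r_1N})\le m^{-31}. \tag{3.6}
$$
Similarly, let $F_C^+(x)$ be the Schur complement of $H_{C^+}-E-x$ on $C$. Then
$$
\|F_C(x)-F_C^+(x)\|=O(N\vartheta^{r_2N}). \tag{3.7}
$$

For a shallow well, $F_C^+(0)\le-\alpha N/2$. By (3.7), $\|F_C(x)^{-1}\|\le1$, and hence $\|F_C(x)^{-1}\|_*\le m$. By (3.6), $\|F_{\mathcal{SS}}(x)^{-1}\|_*\le2m$, and $F_{\mathcal{SS}}(x)$ is negative definite for real $x$. Eliminating $\mathcal S$ leaves the Schur complement on $\mathcal D$,
$$
\hat F(x)=\bigoplus_{C\text{ deep}}F_C(x)+\hat T(x),\qquad\|\hat T(x)\|_*\le m^{-30}.
$$

Define $B$, $T$ and $M$ on $\mathcal D$ by
$$
F_C(0)=\eta(B_C+\zeta_C),\qquad\hat T(0)=\eta T,\qquad M=\bigoplus_{C\text{ deep}}M_C .
$$
Let $\mathcal F$ be generated by $U^0$, $V$ and the values of $\zeta$ outside $\mathcal D$. These three matrices are $\mathcal F$-measurable. The set $\mathcal D$ does not depend on $\zeta$, so given $\mathcal F$ the entries of $\zeta$ on $\mathcal D$ are still independent standard Gaussians. We are thus in the setting of (2.1), with $\|T\|_*\le m^{-20}$.

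*Step 3: the density at $E$.* Put $n_0=e^{(s-(L_0+4)\alpha)N}$. We show that w.h.p.
$$
n\ge n_0,\qquad\rho\ge n_0. \tag{3.8}
$$

Condition first on $U^0$ and $\zeta$. Consider the wells on which the maximum of $U^0/N$ lies in $[u-2.9\alpha^2,\,u-2.5\alpha^2]$. Apply (b) to $U^0/\sqrt{1-\alpha^2}$ at the two corresponding thresholds. The two level sets differ in size by a factor at least $e^{\mathrm{const}\,\alpha^2N}$, and a well has at most $e^{\kappa N}$ points. So there are at least $e^{(s-\alpha)N}$ such wells.

For each well $C$, at most $e^{\alpha N}$ wells come within $3r_2N$ of $-C$. We can therefore select $\ell\ge e^{(s-3\alpha)N}$ of our wells so that $|R|\le1-2r_2$ between any two of the sets $C^+$.

For the selected wells, regard $\Lambda_C=(\lambda_C-E)/\alpha$ as a function of $V$. It is convex and $1$-Lipschitz for the supremum norm. The square $\mu_C$ of a top unit eigenfunction of $H_{C^+}$ is a subgradient. We check the two hypotheses of Theorem 2.2.

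For (i), note that
$$
0\le\mathbb E\Lambda_C(V)-\Lambda_C(0)\le\mathbb E\max_{C^+}V\le\sqrt{4N\ln|C^+|}\le\alpha N/10 .
$$
Together with (3.3), this gives $\mathbb E\Lambda_C(V)\in[-3\alpha N,-2\alpha N]$.

For (ii), let $\|V\|_\infty\le3N$. Then
$$
\langle\mu_C,U^0\rangle\ge\lambda_C-\Gamma N-3\alpha N-1\ge aN .
$$
By (c), $v(\mu_C)\ge c_0N$. For different selected wells, the covariance of $\langle\mu_C,V\rangle$ and $\langle\mu_{C'},V\rangle$, with $\mu_C$ and $\mu_{C'}$ held fixed, is at most $N(1-2r_2)^p+o(N)\le c_0N/2$. Hence $v(\mu_C-\mu_{C'})\ge c_0N$.

By Theorem 2.2, w.h.p. at least $n_0$ wells have $|\lambda_C-E|\le e^{-\alpha^2N/16}$. These wells are deep, so $n\ge n_0$. For each of them, $F_C^+(\lambda_C-E)$ is singular. By (3.7) and the choice of $\kappa$, the matrix $B_C+\zeta_C$ then has an eigenvalue in $[-w,w]$, where $w=e^{-3\kappa N}$.

Now condition on $\mathcal F$. For $|t|\le w$ and all $y$,
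$$
\varphi_C(y+t)\le2\varphi_C(y)+e^{-N^2/4}.
$$
Indeed, for $|y|\le N$ the ratio $\varphi_C(y+t)/\varphi_C(y)$ is at most $e^{|C|Nw}\le2$, and for $|y|>N$ the Gaussian tail suffices. Average over $\bar\zeta_C$, and use (2.2) and $M\ge1$. The conditional mean number of eigenvalues of $B+\zeta$ in $[-w,w]$ is then at most $4w\rho+1$.

On $\{\rho<n_0\}$, the conditional probability of finding $n_0$ such eigenvalues is thus at most $4w+1/n_0\to0$. Since we do find them w.h.p., (3.8) follows.

*Step 4: conclusion.* By (3.4) and (3.8), Assumptions A hold on an event of $\mathcal F$ whose probability tends to one. Theorem 2.1 holds for every sequence of data satisfying them, so it applies conditionally on $\mathcal F$.

By Cauchy's estimate for $\hat T$, for real $|x|\le m^{-7}$,
$$
\hat F(x)=M^{1/2}(\eta K-x)M^{1/2}+O(m^{-7}|x|). \tag{3.9}
$$
The eliminated parts of $H-E-x$ are negative definite. Hence the number of levels of $H$ above $E+x$ equals the number of positive eigenvalues of $\hat F(x)$. By (3.9), it lies between the numbers of eigenvalues of $\eta K$ above $x\pm O(m^{-7}|x|)$. Numbering both spectra from the top, we obtain
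$$
\lambda_j-E=\eta x_j\big(1+O(m^{-7})\big) \tag{3.10}
$$
whenever $|\lambda_j-E|$ or $|\eta x_j|$ is at most $m^{-8}$.

Theorem 2.1(ii) now gives $\delta_N/(\eta\delta)\to1$ in probability, and Theorem 2.1(i) gives the Poisson limit. The bound on $\delta_N$ follows from $n_0\le\rho\le nm^2$. This proves (i).

For (ii), let $|\lambda_j-E|\le b\delta_N$. Put $x=\lambda_j-E$ and $\phi=\psi_j|_{\mathcal D}$, so that $\hat F(x)\phi=0$. By (3.9) and (3.10),
$$
\|(K-x_j)M^{1/2}\phi\|=O(m^{-7}\delta)\|\phi\| .
$$
By Theorem 2.1(iii), $M^{1/2}\phi$ is within $O(m^{-6})$ of a multiple of the eigenvector of $x_j$. So $\phi$ has norm $O(m^{-2})$ outside the host $C$ of $x_j$.

The rest of $\psi_j$ is determined by $\phi$:
$$
\psi_j|_{\mathcal S}=-F_{\mathcal{SS}}(x)^{-1}F_{\mathcal{SD}}(x)\phi,\qquad
\psi_j|_{\mathcal L^c}=\Gamma(\lambda_j-H_{\mathcal L^c})^{-1}A_{\mathcal L^c,\mathcal L}\,\psi_j|_{\mathcal L}.
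$$
By (3.5) and (3.6), the norm of $\psi_j$ outside $C^+$ is $O(m^{-2}+\vartheta^{r_2N})\le e^{-\kappa N}$. Let $\sigma^j$ be the centre of $C$. The set $C^+$ lies within distance $\epsilon N$ of $\sigma^j$.

Finally, by (b), at most $e^{(2s+4\alpha-c_1\epsilon^2/2)N}$ pairs of deep wells, including equal ones, have centres with $|R|>\epsilon$. By Theorem 2.1(iv), each such pair hosts two of our levels with conditional probability $O(m^2n_0^{-2})$. The product of these two quantities tends to zero by the choice of $\alpha$. ◇

### 3.2. Mixed and perturbed $p$-spin models.

**Corollary 3.3.** *Let $u,\Gamma,\epsilon,p,\kappa$ be as in Theorem 3.1. There is $\kappa'>0$, depending only on $\kappa$, such that the conclusions of that theorem hold in each of the following cases.*

*(i) $U$ is a mixed model with covariance $N\sum_{k\ge p}a_kR^k$, where $a_k\ge0$, $\sum a_k=1$, and $a_k\ge e^{-\kappa'k}$ for all large $k$.*

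*(ii) $U$ is the sum of a pure Gaussian $k$-spin Hamiltonian, $k\ge p$, and independent centred Gaussian variables of standard deviation $e^{-\kappa N}$, one for each configuration.*

**Proof.** Only B(ii) in case (i) needs an argument. Choose $t\ge2$ with $1-e^{-2t}\ge e^{-\kappa}$. The kernel $e^{tN(R-1)}$ is the $N$th tensor power of a $2\times2$ matrix with eigenvalues $1\pm e^{-2t}$. It is therefore bounded below by $(1-e^{-2t})^N$.

This kernel is also the average of the positive semidefinite kernels $R^k$ over a Poisson variable $k$ of mean $tN$. For fixed $k_1$, the terms with $k\notin[k_1,10tN]$ contribute at most $2^Ne^{-tN/2}$ in norm. Hence, for large $N$,
$$
\sum_{k_1\le k\le10tN}R^k\ge\tfrac12e^{-\kappa N}I .
$$
Take $\kappa'=\kappa/(20t)$. ◇

### 3.3. The quantum random energy model.

**Corollary 3.4.** *Let the $U(\sigma)$ be independent centred Gaussian variables of variance $N$. Let $0\le\Gamma<|u|<\sqrt{2\ln2}$ and $E/N\to u$. There is a deterministic sequence $\bar\delta_N=e^{-(s(u)+o(1))N}$ such that the conclusions of Theorem 3.1 hold for every $\epsilon\in(0,1)$, with $\bar\delta_N$ in place of $\delta_N$.*

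**Proof.** Assumptions B hold for all $p$ and $\kappa$, so Theorem 3.1 applies with every $\epsilon$. Since $\delta_N\rho/\eta\to1$ in probability, it suffices to show, for one small $\epsilon$, that $\rho$ is asymptotically deterministic. Here $U^0$, $V$ and $\zeta$ all have independent coordinates.

Suppose that $\sigma$ is the centre of a deep well $C$ satisfying Proposition 3.2(a), and that (3.2) holds on the $r_1N$-neighbourhood of $C$. Let $Y_\sigma$ be the value of $\rho_C$ computed from the restriction of $H$ to that neighbourhood. For all other $\sigma$, put $Y_\sigma=0$.

By (3.5), this restriction changes $B_C$ and $M_C$ by at most $m^{-29}$. By (2.2) and (2.5), the sum $Y=\sum_\sigma Y_\sigma$ therefore satisfies, w.h.p.,
$$
Y=\rho+O(nm^{-27})=\rho\,(1+o(1)).
$$
In particular $\mathbb EY\ge n_0/2$.

Each $Y_\sigma$ lies in $[0,m^2]$ and depends only on the fields within distance $\epsilon N$ of $\sigma$. For small $\epsilon$ it follows that
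$$
\operatorname{Var}Y\le m^2e^{h(2\epsilon)N}\,\mathbb EY=o\big((\mathbb EY)^2\big).
$$
Take $\bar\delta_N=\eta/\mathbb EY$. ◇
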